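# Bounded Pair Interactions Cannot Imitate Noise in a Transient Population, but Three-Body Interactions Can

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guan et al. (2026) proved that the marginals of a gradient-flow SDE determine its diffusivity exactly when they change in time. In their model, individuals move independently. We ask whether unknown forces between individuals can be mistaken for noise. For bounded symmetric pair interactions on $\mathbb R^d$ or the torus, they cannot: every transient population determines the diffusivity and the law on paths. No convexity, weak coupling or genericity is assumed, and phase transitions are allowed. The order of the interaction is sharp, since we construct a moving population on the circle that three-body interactions reproduce exactly at every diffusivity. At any finite order, this can happen only along an orbit that joins two equilibria. For logarithmic pair interactions, as in chemotaxis, the ambiguity is quantized: the difference of coupling strengths must be a positive integer multiple of $d$ times the difference of diffusivities. On the circle, every such integer occurs.

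## 1 INTRODUCTION

A population of cells can spread because each cell fluctuates, or because the cells act on one another. Trajectories would separate the two effects, but destructive measurements only give the marginals $(p_t)_{t\in[0,T]}$. The usual model for such data leaves interactions out:

$$\mathrm dX_t=-\nabla\Psi(X_t)\,\mathrm dt+\sigma\,\mathrm dW_t. \tag{1}$$

For this model, Guan et al. (2026) showed that $\nabla\Psi$ and $\sigma^2$ are identifiable if and only if the marginals are *transient*, meaning not constant on $[0,T]$. They subtract the Fokker–Planck equations of two candidates and find that every marginal is an equilibrium of a *residual* SDE. That SDE has at most one equilibrium, so the population cannot move.

Methods such as JKOnet\* (Terpin et al., 2024) already fit an interaction kernel together with the potential and the diffusivity. This leads to our question.

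> **Q:** *Can forces between individuals exactly compensate for a wrong diffusivity in a transient population?*

There are two reasons to suspect that they can. First, near the uniform distribution on the torus, with no external potential and pair kernel $w(x-y)$, the $n$-th Fourier mode decays at rate $|n|^2(\sigma^2/2+\hat w(n))$. To first order, a smooth kernel can therefore absorb a change of $\sigma^2$ on any finite set of modes. Second, the residual SDE is now an interacting one. It can have a continuum of equilibria (Carrillo et al., 2020), and a population might travel along this continuum.

**Contributions.** Our main result, Theorem 3.5, is that bounded symmetric pair interactions never allow this:

> $$(p_t)_{t\in[0,T]}\text{ is transient}\iff\sigma^2\text{ is identifiable, with }\Psi\text{ and the pair kernel unknown.}$$

We then determine how this statement changes for other interactions.

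1. *Many-body interactions.* A wrong diffusivity can fit only if the population lies on an orbit joining two distinct equilibria (Theorem 3.4). Such fits exist at order three (Theorem 4.1).
2. *Singular interactions.* For pair kernels on the torus that behave like $\kappa\log|x-y|$, a wrong diffusivity can fit only if $\kappa_1-\kappa_2=dN(\sigma_1^2-\sigma_2^2)$ for an integer $N\ge1$. Every $N$ occurs when $d=1$ (Theorem 5.1).

The proofs replace uniqueness of the residual equilibrium by a global argument. A population that fits two diffusivities also fits zero diffusivity. It can then be continued into the infinite past and future, and we compare its two ends.

## 2 MATHEMATICAL SETUP

The state space $M$ is $\mathbb R^d$ or $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. On the torus, Lebesgue measure is normalized to have mass one. We identify a measure with its density when it has one.

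An *energy of order at most $m$* and its first variation are

$$\mathcal E(p)=\int\Psi\,\mathrm dp+\sum_{j=2}^m\frac1j\int K_j\,\mathrm dp^{\otimes j},\qquad \mathcal E'[p](x)=\Psi(x)+\sum_{j=2}^m\int K_j(x,\cdot)\,\mathrm dp^{\otimes(j-1)}.$$

Here $\nabla\Psi$ is Lipschitz. Each $K_j:M^j\to\mathbb R$ is symmetric in its arguments and lies in $C_b^2$, so it is bounded together with its first two derivatives. These energies form a vector space, and we call those of order at most two *pairwise*. The potential need not be confining, and the kernels need not be translation invariant.

Writing $D=\sigma^2/2>0$, the *model* $(\mathcal E,D)$ is the McKean–Vlasov SDE

$$\mathrm dX_t=-\nabla\mathcal E'[p_t](X_t)\,\mathrm dt+\sigma\,\mathrm dW_t,\qquad p_t=\operatorname{Law}(X_t). \tag{2}$$

Order one gives (1). We assume that $p_0$ has a finite second moment, so (2) has a unique solution with finite second moments (Carmona and Delarue, 2018, Chapter 4). Its marginals satisfy

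$$\frac{\mathrm d}{\mathrm dt}\int\varphi\,\mathrm dp_t=\int\big(D\Delta\varphi-\nabla\varphi\cdot\nabla\mathcal E'[p_t]\big)\,\mathrm dp_t\qquad\text{for all }\varphi\in C_c^\infty(M). \tag{3}$$

Conversely, every weakly continuous probability solution of (3) starting at $p_0$ gives the marginals of (2). This holds because a linear Fokker–Planck equation with Lipschitz drift has only one probability solution (Bogachev et al., 2015, Chapter 9).

**Definition 2.1 (Identifiability of the diffusivity).** The diffusivity is *identifiable* from $(p_t)_{t\in[0,T]}$ within a class of models if all models in the class that have these marginals have the same $\sigma^2$.

Some restriction on the growth of the kernels is necessary.

**Example 2.2 (Quadratic interaction).** For $\theta>-1$, consider

$$\mathrm dX_t=-X_t\,\mathrm dt-\theta(X_t-\mathbb EX_t)\,\mathrm dt+\sqrt{2(1+\theta)}\,\mathrm dW_t,\qquad X_0\sim\mathcal N(1,1).$$

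The kernel $\frac\theta2(x-y)^2$ is unbounded for $\theta\neq0$. The marginals are $\mathcal N(e^{-t},1)$ for every $\theta$.

## 3 IDENTIFIABILITY RESULTS

Transience is necessary, by the rescaling argument of Guan et al. (2026, Proposition 3.1).

**Proposition 3.1 (Stationary populations).** *If the marginals of $(\mathcal E,D)$ are constant, then $(\alpha\mathcal E,\alpha D)$ has the same marginals for every $\alpha>0$.*

*Proof.* The right side of (3) is zero, and the rescaling multiplies it by $\alpha$. ∎

For sufficiency, take two models $(\mathcal E_1,D_1)$ and $(\mathcal E_2,D_2)$ with $D_1\ne D_2$. Define the *residual energy* and the *noiseless energy* by

$$\mathcal R=\frac{\mathcal E_1-\mathcal E_2}{D_1-D_2},\qquad \mathcal C=\mathcal E_1-D_1\mathcal R=\mathcal E_2-D_2\mathcal R.$$

**Lemma 3.2 (Two diffusivities imply all diffusivities).** *If the two models have the same marginals, then for $t\in[0,T]$,*

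$$p_t=Z_t^{-1}\exp(-\mathcal R'[p_t]), \tag{G}$$

$$\partial_tp_t=\nabla\cdot\big(p_t\nabla\mathcal C'[p_t]\big)\quad\text{weakly}, \tag{N}$$

*where $Z_t$ is a normalizing constant. Conversely, for any energies $\mathcal R$ and $\mathcal C$, a curve satisfying (G) and (N) solves (3) for the model $(\mathcal C+D\mathcal R,D)$, for every $D>0$.*

*Proof.* The right side of (3) is continuous in $t$. Subtracting the two versions and dividing by $D_1-D_2$ gives, for every $t$,

$$\int\big(\Delta\varphi-\nabla\varphi\cdot\nabla\mathcal R'[p_t]\big)\,\mathrm dp_t=0. \tag{4}$$

By Lemma A.1, this is equivalent to (G). Given (4), equation (3) for $(\mathcal C+D\mathcal R,D)$ reduces to (N), whatever the value of $D$. ∎

The next lemma carries both equations beyond the observation window.

**Lemma 3.3 (Continuation to all times).** *The common marginals extend to a weakly continuous curve $(p_t)_{t\in\mathbb R}$ that satisfies (G) and (N). Moreover, $\Lambda^{-1}p_0\le p_t\le\Lambda p_0$ for a constant $\Lambda$ independent of $t$.*

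*Proof.* Let $R_2,\dots,R_m$ be the kernels of $\mathcal R$, and let $\mathcal B=C_b(M)$ with the supremum norm. Put

$$h_t=\mathcal R'[p_0]-\mathcal R'[p_t],\qquad P(h)=\frac{e^hp_0}{\int e^hp_0}.$$

The one-body potential cancels in $h_t$, so

$$\|h_t\|_\infty\le2\sum_j\|R_j\|_\infty. \tag{5}$$

By (G), $p_t=P(h_t)$. In particular, $p_t/p_0$ is bounded above and below on $[0,T]$.

*Step 1: an analytic ODE.* The velocity $-\nabla\mathcal C'[p_t]$ is jointly continuous, and is Lipschitz in $x$ uniformly in $t$. A solution of the continuity equation with such a velocity is transported by its flow (Ambrosio et al., 2008, Proposition 8.1.8). Thus

$$p_t=\operatorname{Law}(Y_t),\qquad\dot Y_t=-\nabla\mathcal C'[p_t](Y_t). \tag{6}$$

Differentiate $\mathbb E\,R_j(x,Y_t^2,\dots,Y_t^j)$, where the $Y^i$ are independent copies of $Y$. This gives $h_t(x)=\int_0^tF(h_s)(x)\,\mathrm ds$, with

$$F(h)(x)=\sum_{j=2}^m(j-1)\int\nabla_{y_2}R_j(x,y_2,\dots,y_j)\cdot\nabla\mathcal C'[P(h)](y_2)\prod_{i=2}^jP(h)(y_i)\,\mathrm dy_i.$$

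The map $h\mapsto P(h)/p_0$ is real analytic on $\mathcal B$, and is bounded and Lipschitz on bounded sets. Since $p_0$ has a finite first moment, $F(h)$ is a finite sum of bounded multilinear maps of $P(h)/p_0$. Hence $F:\mathcal B\to\mathcal B$ has the same properties.

By (5) and the integral equation, $t\mapsto h_t$ is Lipschitz in $\mathcal B$. It therefore solves $\dot h=F(h)$ in $\mathcal B$. Extend it to the maximal solution, defined on an open interval $J\supset[0,T]$. Solutions of analytic ODEs in a Banach space are analytic, so $h_t$ is analytic on $J$. Define $p_t=P(h_t)$ there.

*Step 2: the equations persist.* For each $\varphi\in C_c^\infty(M)$, the functions

$$t\mapsto h_t+\mathcal R'[p_t]-\mathcal R'[p_0]\in\mathcal B,\qquad t\mapsto\frac{\mathrm d}{\mathrm dt}\int\varphi\,p_t+\int\nabla\varphi\cdot\nabla\mathcal C'[p_t]\,p_t$$

are analytic on $J$ and vanish on $(0,T)$. They therefore vanish on $J$. The second identity is (N), and the first gives (G) and (5).

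A bounded solution of $\dot h=F(h)$ cannot cease to exist in finite time, so $J=\mathbb R$. The bounds on $p_t/p_0$ follow from (5). ∎

**Theorem 3.4 (Imitating noise requires two equilibria).** *Suppose that two models of any finite order, with $D_1\ne D_2$, have the same transient marginals. Then the extended curve has weak limit points $p_-$ and $p_+$, as $t\to-\infty$ and $t\to+\infty$, that are stationary for both models. They satisfy*

$$\mathcal C'[p_-]\text{ and }\mathcal C'[p_+]\text{ are constant on }M,\qquad\mathcal C(p_-)>\mathcal C(p_+). \tag{7}$$

*In particular, if a model has at most one stationary distribution, then each of its transient populations identifies $\sigma^2$ among models of all finite orders.*

*Proof.* Apply (6) on any bounded time interval. Differentiation under the expectation is justified by the second moment, and gives

$$\frac{\mathrm d}{\mathrm dt}\mathcal C(p_t)=-I(t),\qquad I(t)=\int|\nabla\mathcal C'[p_t]|^2\,p_t.$$

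The potential of $\mathcal C$ grows at most quadratically and $p_t\le\Lambda p_0$, so $\mathcal C(p_t)$ is bounded. Hence $\int_{\mathbb R}I<\infty$. This integral is positive, since otherwise (N) would make the curve constant.

Choose $t_n\to+\infty$ with $I(t_n)\to0$. Along a subsequence, $p_{t_n}/p_0$ converges weak-$*$ in $L^\infty(p_0)$ to $p_+/p_0$, for some probability density $p_+$. Integrals of functions of quadratic growth converge, and the tensor powers of $p_{t_n}$ converge weakly. Therefore $\mathcal C(p_{t_n})\to\mathcal C(p_+)$, and $\nabla\mathcal C'[p_{t_n}]\to\nabla\mathcal C'[p_+]$ pointwise. By Fatou's lemma,

$$\int|\nabla\mathcal C'[p_+]|^2\,p_0\le\Lambda\liminf_nI(t_n)=0.$$

As $p_0$ is positive everywhere, $\mathcal C'[p_+]$ is constant on $M$.

Similarly, $h_{t_n}$ converges pointwise and boundedly to $\mathcal R'[p_0]-\mathcal R'[p_+]$, so $p_+$ satisfies (G). The constant curve $p_+$ thus satisfies (G) and (N), and is stationary for both models by Lemma 3.2.

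Construct $p_-$ in the same way. Then $\mathcal C(p_-)-\mathcal C(p_+)=\int_{\mathbb R}I>0$, which also shows that $p_-\ne p_+$. ∎

The last assertion applies to every model (1), by Lemma A.1. For pairwise models we can drop the hypothesis on equilibria, because a quadratic function has at most one critical value.

**Theorem 3.5 (Identifiability under pair interactions).** *Within the class of pairwise models, the diffusivity is identifiable from $(p_t)_{t\in[0,T]}$ if and only if these marginals are transient.*

*Proof.* Proposition 3.1 gives necessity. Suppose that two pairwise models with $D_1\ne D_2$ share transient marginals. Then $\mathcal C$ is pairwise, and the symmetry of its kernel gives

$$\mathcal C(p_+)-\mathcal C(p_-)=\frac12\int\big(\mathcal C'[p_+]+\mathcal C'[p_-]\big)(p_+-p_-). \tag{8}$$

By (7), the first factor in the integrand is constant. Both densities have mass one, so the right side is zero. This contradicts the inequality in (7). ∎

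Once the diffusivity is known, the trajectories are determined as well.

**Corollary 3.6 (Paths and parameters).**

*(a) Two pairwise models with the same transient marginals have the same law on $C([0,T],M)$.*

*(b) On $\mathbb T^d$, restrict to pair kernels $w(x-y)$ with $w$ even. Then the marginals determine $(\nabla\Psi,\nabla w,\sigma^2)$ if and only if $t\mapsto\hat p_t(n)$ is non-constant for every $n\in\mathbb Z^d\setminus\{0\}$.*

*Proof.* (a) Theorem 3.5 gives $D_1=D_2$. Put $g_t=\mathcal E_1'[p_t]-\mathcal E_2'[p_t]$. By (3), $\nabla g_t$ is orthogonal in $L^2(p_t)$ to all gradients of test functions. By Lemma A.1 it also lies in their closure, so $\nabla g_t=0$ $p_t$-almost everywhere. The solution of the first SDE therefore solves the second, and uniqueness gives the claim.

(b) If every nonzero mode varies, the marginals are transient and the proof of (a) applies. For $t>0$, $p_t$ has full support by Girsanov's theorem, so $g_t$ is constant in $x$. For $n\ne0$ this reads

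$$(\hat\Psi_1-\hat\Psi_2)(n)+(\hat w_1-\hat w_2)(n)\,\hat p_t(n)=0.$$

Since $\hat p_t(n)$ varies, both differences vanish.

Conversely, suppose that $\hat p_t(n)$ is constant, and let $f(z)=\cos(n\cdot z)$. Replacing $(\Psi,w)$ by $(\Psi-f*p_0,\,w+f)$ leaves the drift along the curve unchanged. ∎

The Fourier criterion for separating $\Psi$ from $w$ appears in Hu et al. (2025). Part (b) shows that an unknown diffusivity adds no further condition.

## 4 THREE-BODY INTERACTIONS

Identity (8) fails for cubic energies, and so does Theorem 3.5.

**Theorem 4.1 (Three-body interactions imitate noise).** *On the circle there are an analytic, positive, non-uniform density $q$, a pairwise energy $\mathcal R$, and an energy $\mathcal C$ of order three such that the transient curve*

$$p_t(x)=q\big(x-2\arctan e^t\big)$$

*gives the marginals of $(\mathcal C+D\mathcal R,D)$ for every $D>0$. The potential and kernels of $\mathcal C$ are trigonometric polynomials. The kernel of $\mathcal R$ can be given any prescribed finite number of continuous derivatives.*

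*Proof.* Fix $0<r<1$ and an integer $s\ge4$. Let $q(x)\propto|1-re^{ix}|^{-2s}$, and write $q^c=q(\cdot-c)$. By Lemma 3.2, it suffices to arrange (G) and (N).

*Step 1: every translate satisfies (G).* Let $q_n=\int e^{inx}q$. The power series of $(1-z)^{-s}$ has positive coefficients. Keeping one term in the product of the two series for $q$ gives

$$q_n=q_{-n}\ge c_0\binom{n+s-1}{s-1}r^n\ge c_1n^{s-1}r^n\qquad(n\ge1)$$

for constants $c_0,c_1>0$. Hence the coefficients of

$$R(z)=-2s\sum_{n\ge1}\frac{r^n}{nq_n}\cos nz$$

are $O(n^{-s})$, and $R\in C^{s-2}$. Moreover,

$$R*q=-2s\sum_{n\ge1}\frac{r^n}n\cos nx=-\log q+\text{const}.$$

Every $q^c$ therefore satisfies (G) for $\mathcal R(p)=\frac12\iint R(x-y)p(x)p(y)$.

*Step 2: a gradient field that translates $q$.* The function $1/q$ is an even trigonometric polynomial of degree $s$. With $\lambda=(\int1/q)^{-1}$, there is thus a sine polynomial

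$$S(x)=\sum_{n=1}^sb_n\sin nx\qquad\text{with}\qquad S'=1-\lambda/q.$$

It satisfies $(qS')'=q'$.

*Step 3: a cubic energy that generates this field.* Put $u_n(p)=q_n^{-1}\int e^{inx}p$ and $y_n=q_nb_n/2$. For $1\le n\le s$, define

$$\beta_n=2\sum_{k=n+1}^sy_k,\qquad\alpha_n=-y_n-\beta_n,\qquad\gamma=y_1-\alpha_1-\sum_{k=1}^s\alpha_k.$$

Let $\mathcal C=\operatorname{Re}\mathcal Z$, where

$$\mathcal Z=\gamma u_1+\sum_{n=1}^s\big(\alpha_nu_1u_nu_{-n}+\beta_nu_{n+1}u_{-n}\big).$$

After symmetrizing its kernels, $\mathcal C$ is an energy of order at most three.

We have $u_n(q^c)=e^{inc}$, so every monomial in $\mathcal Z$ equals $e^{ic}$ at $q^c$. Writing $e_n=q_n^{-1}e^{in(x-c)}$, the product rule gives

$$e^{-ic}\mathcal Z'[q^c]=\gamma e_1+\sum_{n=1}^s\big(\alpha_n(e_1+e_n+e_{-n})+\beta_n(e_{n+1}+e_{-n})\big).$$

The coefficients on the right are:

- $\alpha_n+\beta_n=-y_n$ for $e_{-n}$, when $1\le n\le s$;
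- $\alpha_n+\beta_{n-1}=y_n$ for $e_n$, when $2\le n\le s$;
- $y_1$ for $e_1$, by the choice of $\gamma$;
- $\beta_s=0$ for $e_{s+1}$.

The right side is therefore $\sum_ny_n(e_n-e_{-n})=iS(x-c)$. Taking real parts,

$$\mathcal C'[q^c](x)=-\sin c\;S(x-c).$$

By Step 2, $\partial_x(q^c\,\partial_x\mathcal C'[q^c])=-\sin c\;\partial_xq^c$. So $q^{c(t)}$ solves (N) whenever $\dot c=\sin c$, which holds for $c(t)=2\arctan e^t$. ∎

Only the pair kernel changes with $D$ in this family. The diffusivity thus remains undetermined even if the potential and the three-body kernel are known. Taking a product with the uniform distribution gives the same result on every $\mathbb T^d$.

The construction also shows that pair kernels must be symmetric in Theorem 3.5.

**Example 4.2 (Non-reciprocal pair forces).** Let $A(z)=\sum_{n=1}^s(b_n/q_n)\sin nz$, so that $A*q^c=S(\cdot-c)$. By Steps 1 and 2, the travelling wave $p_t=q(\cdot+t)$ solves the Fokker–Planck equation with drift $-\partial_x(A+DR)*p_t$ and diffusivity $2D$, for every $D>0$.

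## 5 LOGARITHMIC INTERACTIONS

Bounded kernels keep the extended population from collapsing to points. We now allow a singularity strong enough to cause collapse.

Let $M=\mathbb T^d$. Fix an even function $G$, smooth away from $0$, such that $G(z)-\log|z|$ is smooth near $0$. A *logarithmic model of strength $\kappa\in\mathbb R$* has a smooth potential and the pair kernel

$$\kappa G(x-y)+\tilde K(x,y),$$

with $\tilde K$ smooth and symmetric. In this section, a population is a smooth positive probability solution of (3) on $[0,T]$.

**Theorem 5.1 (The ambiguity is quantized).** *If two logarithmic models with $\sigma_1^2\ne\sigma_2^2$ share a transient population, then*

$$\kappa_1-\kappa_2=dN(\sigma_1^2-\sigma_2^2)\qquad\text{for some }N\in\{1,2,\dots\}. \tag{9}$$

*For $d=1$, every $N$ occurs.*

*Proof.* The functions $\mathcal R'[p_t]$ are smooth, so the proof of Lemma 3.2 still gives (G) and (N). The residual kernel $R$ has strength $\kappa=(\kappa_1-\kappa_2)/(D_1-D_2)$. Suppose that (9) fails, so that $\kappa\notin\{2d,4d,\dots\}$.

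We repeat Lemma 3.3 in the Banach algebra $\mathcal B=H^k(\mathbb T^d)$, for an integer $k>d/2+2$. On $[0,T]$, differentiating $h_t=\mathcal R'[p_0]-\mathcal R'[p_t]$ gives $\dot h=F(h)$, where

$$F(h)=-\int R(\cdot,y)\,\nabla\cdot\big(P(h)\nabla\mathcal C'[P(h)]\big)(y)\,\mathrm dy.$$

Since $\hat G(n)=O(|n|^{-d})$, convolution with $G$ gains at least one derivative. Hence $F$ maps $\mathcal B$ analytically into itself, and is bounded and Lipschitz on bounded sets. As before, analyticity extends (G), (N) and the formula for $h_t$ to the maximal interval of existence.

Lemma A.2 now replaces (5). It bounds $\log p_t$ in $H^k$, and hence also $p_t$ and $h_t$. The curve therefore extends to all $t\in\mathbb R$, with densities bounded above and away from zero.

Direct differentiation gives $\frac{\mathrm d}{\mathrm dt}\mathcal C(p_t)=-I(t)$. The curve is precompact in $H^{k-1}$, and on that space $p\mapsto\mathcal C(p)$ and $p\mapsto\nabla\mathcal C'[p]\in L^2$ are continuous. The proof of Theorem 3.4 thus yields densities $p_\pm$ satisfying (7). Identity (8) holds for the symmetric integrable kernel of $\mathcal C$, and gives the same contradiction.

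For the last assertion, let $d=1$. The class of models does not depend on the choice of $G$, so take

$$G(z)=\log|1-e^{iz}|=-\sum_{n\ge1}\frac{\cos nz}{n}.$$

Consider the Poisson kernels

$$p_t(x)=\frac1{\cosh(N^2t)-\sinh(N^2t)\cos Nx}=1+2\sum_{j\ge1}r^j\cos(jNx),\qquad r=\tanh\frac{N^2t}2.$$

They satisfy

$$\log p_t=\text{const}+2\sum_{j\ge1}\frac{r^j}j\cos(jNx)=\text{const}-2N\,G*p_t,$$

which is (G) for the kernel $2NG$. Differentiating the closed form gives $\partial_tp_t=\partial_x(p_t\,N\sin Nx)$, which is (N) for the potential $-\cos Nx$.

Consequently, for every $\sigma>0$, this population solves the model with potential $-\cos Nx$, kernel $N\sigma^2G$ and diffusivity $\sigma^2$. Any two of these models satisfy (9) with the given $N$. ∎

Knowing the strength $\kappa$ therefore restores identifiability of $\sigma^2$, even when $\Psi$ and $\tilde K$ are unknown. In the two-dimensional Keller–Segel model, the chemotactic sensitivity is $\chi=2\pi\kappa$, and (9) becomes $\chi_1-\chi_2=8\pi N(D_1-D_2)$.

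## 6 RELATED WORKS

**Identifiability without interactions.** Recovery of a gradient drift at known diffusivity goes back to Hashimoto et al. (2016) and Lavenant et al. (2024). Guan et al. (2026) removed the need to know the diffusivity, and the subtraction leading to (4) is their idea. Nguyen and Malysheva (2026) study non-gradient drifts. Yu and Li (2026) identify a general drift and diffusion matrix from a comeager set of initial densities. The coefficients in these results do not depend on the law of the process.

**Identifiability with interactions.** Lang and Lu (2021) characterize the function spaces in which one solution of a mean-field equation determines the kernel. Nickl et al. (2024) prove stability and posterior contraction under a Fourier lower bound on the initial density. Both take the diffusivity as given. Hu et al. (2025) address the separation of the external and interaction potentials. Terpin et al. (2024) estimate all three components numerically. To our knowledge, this literature contains neither identifiability of the diffusivity from every transient population nor the thresholds of Sections 4 and 5.

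**Tools from other areas.** Rewriting diffusion as transport by $-D\nabla\log p_t$ is the probability-flow formulation (Song et al., 2021). Lemma A.2 adapts the concentration theory of Brezis and Merle (1991) and Li and Shafrir (1994), using the symmetrization found in Senba and Suzuki (2001). It is classical for $d=2$, and we include a proof to cover our kernels in all dimensions.

Both ingredients of the example in Theorem 5.1 are known separately. Sinusoidal forcing preserves Poisson kernels (Ott and Antonsen, 2008; Marvel et al., 2009), and Poisson kernels are equilibria of the logarithmic interaction (Balasubramanian et al., 2025). We combine these facts to obtain a motion that does not depend on the noise level.

## 7 CONCLUSIONS

Transience remains the exact condition for identifying the diffusivity when a gradient-flow SDE includes an unknown bounded symmetric pair interaction. The marginals then determine the law on paths, even when they cannot separate the interaction from the external potential. Three-body, non-reciprocal, quadratic and logarithmic interactions each admit a transient population that fits every diffusivity.

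**Limitations and future work.** We assume exact marginals on a time interval. The proof uses analytic continuation and gives no stability estimate, so approximate imitation of noise remains possible with finite samples. The three-body example is constructed only on the torus. We do not know which integers in (9) occur for $d\ge2$. For translation-invariant kernels of quadratic growth, we do not know whether rigid translations such as Example 2.2 are the only exceptions.

## A ADDITIONAL PROOFS

For a probability measure $\mu$, let $\Gamma_\mu$ be the closure of $\{\nabla\varphi:\varphi\in C_c^\infty(M)\}$ in $L^2(\mu)$.

**Lemma A.1 (Stationary laws are Gibbs).** *Let $\nabla U$ be Lipschitz and let $\mu$ have a finite second moment. Then $\nabla U\in\Gamma_\mu$. Moreover,*

$$\int(\Delta\varphi-\nabla U\cdot\nabla\varphi)\,\mathrm d\mu=0\quad\text{for all }\varphi\in C_c^\infty(M)$$

*if and only if $e^{-U}$ is integrable and $\mu\propto e^{-U}$.*

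*Proof.* On the torus, the first claim follows by mollification, and the second is the classical uniqueness of the invariant measure.

On $\mathbb R^d$, take $\zeta\in C_c^\infty$ equal to one near $0$. The gradients of $\zeta(x/n)U(x)$ converge pointwise to $\nabla U$ and are bounded by $C(1+|x|)$. Dominated convergence and mollification give $\nabla U\in\Gamma_\mu$.

A Gibbs measure solves the equation by integration by parts. For the converse we use the following theorem of Bogachev and Röckner (1995); see also Bogachev et al. (2015, Section 3.1). If $b\in L^2(\mu)$ and $\int(\Delta\varphi+b\cdot\nabla\varphi)\,\mathrm d\mu=0$ for all test functions, then $\mu$ has a density $\rho$ with $\sqrt\rho\in H^1$, and $\nabla\rho/\rho$ is the orthogonal projection of $b$ onto $\Gamma_\mu$.

For $b=-\nabla U\in\Gamma_\mu$, this gives $\nabla\rho=-\rho\nabla U$. Hence $\rho e^U$ is constant. ∎

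**Lemma A.2 (Compactness away from the critical strengths).** *Let $\mathcal R$ be the energy of a logarithmic model of strength $\kappa\notin\{2d,4d,\dots\}$. Then for every $k$, the functions $\log p$ are bounded in $H^k(\mathbb T^d)$, uniformly over all $C^1$ probability densities $p$ that satisfy (G).*

*Proof.* Subtracting a constant, assume $G\le0$. Equation (G) reads

$$p=Z^{-1}\exp(-\kappa G*p-\phi),$$

where $\phi$ depends on $p$ but is uniformly bounded in every $C^j$. Jensen's inequality gives $Z\ge c>0$.

It suffices to bound $\|p\|_\infty$. Such a bound controls $G*p$, hence $Z$ and $\|\log p\|_\infty$. A bound on $p$ in $H^j$ then gives one on $\log p$ in $H^{j+1}$. The composition estimate $\|e^f\|_{H^j}\le C(\|f\|_\infty)(1+\|f\|_{H^j})$ continues the induction.

If $\kappa\le0$, the exponent is bounded above and we are done. Let $\kappa>0$, and suppose that there are solutions $p_n$ with $\|p_n\|_\infty\to\infty$. Passing to a subsequence, assume that $p_n$ converges weakly to a probability measure $\mu$.

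*Step 1: every atom of $\mu$ has mass $2d/\kappa$.* Multiply $\nabla p_n=-p_n\nabla(\kappa G*p_n+\phi_n)$ by a smooth vector field $\xi$ and integrate. Since $\nabla G$ is odd, symmetrizing (as a principal value if $d=1$) gives

$$\int(\nabla\cdot\xi)\,p_n=\int\xi\cdot\nabla\phi_n\,p_n+\frac\kappa2\iint H(x,y)\,p_n(x)p_n(y),$$

where $H(x,y)=(\xi(x)-\xi(y))\cdot\nabla G(x-y)$.

Fix $x_0$ and write $B_r$ for the open ball of radius $r$ about it. For small $r$, take $\xi(x)=(x-x_0)\zeta((x-x_0)/r)$, where $\zeta$ is smooth, equals one on the unit ball, and vanishes outside the ball of radius two. Then $|\xi|\le Cr$, and $\nabla\xi$ and $H$ are bounded uniformly in $r$. In addition:

- $\nabla\cdot\xi=d$ on $B_r$, and $H=1+O(r)$ on $B_r\times B_r$;
- $H=O(\sqrt r)$ if one point lies in $B_r$ and the other outside $B_{\sqrt r}$;
- $H=0$ if both points lie outside $B_{\sqrt r}$.

With $A_r=\overline B_{\sqrt r}\setminus B_r$, it follows that

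$$\Big|d\,p_n(B_r)-\frac\kappa2p_n(B_r)^2\Big|\le C\big(p_n(A_r)+\sqrt r\big).$$

Let $n\to\infty$, and then $r\to0$ along radii with $\mu(\partial B_r)=0$. Since $A_r$ is closed and $\mu(A_r)\to0$, the mass $a=\mu(\{x_0\})$ satisfies $da=\kappa a^2/2$. In particular, $\mu$ has finitely many atoms.

*Step 2: $p_n\le C/Z_n$ near any point $x_0$ that is not an atom.* Choose $\varepsilon>0$ with $2\kappa\varepsilon<d$, and $r$ such that $p_n(B_{3r})\le\varepsilon$ for large $n$. On $B_{2r}$, the mass outside $B_{3r}$ makes a bounded contribution to $G*p_n$. For the mass inside, Jensen's inequality and $G\le0$ give

$$\exp\Big(-2\kappa\int_{B_{3r}}G(x-y)p_n(y)\,\mathrm dy\Big)\le\frac1{p_n(B_{3r})}\int_{B_{3r}}e^{-2\kappa\varepsilon G(x-y)}p_n(y)\,\mathrm dy.$$

The function $e^{-2\kappa\varepsilon G}$ is integrable and $Z_n\ge c$, so $p_n$ is bounded in $L^2(B_{2r})$. As $G\in L^2$, the functions $G*p_n$ are bounded on $B_r$. This proves the claim.

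*Step 3: $\mu$ consists only of atoms.* There is at least one atom $x_0$, since otherwise Step 2 and compactness of the torus would bound $\|p_n\|_\infty$. The function $-G$ is nonnegative and lower semicontinuous, so Step 1 gives

$$\liminf_n\,(-\kappa G*p_n)(x)\ge-2d\,G(x-x_0).$$

Because $|z|^{-2d}$ is not integrable near $0$, Fatou's lemma yields $Z_n\to\infty$. By Step 2, $\mu$ has no mass away from its atoms. If there are $N$ of them, then $1=2dN/\kappa$, contrary to the hypothesis on $\kappa$. ∎
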